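# Interaction-Grounded Learning without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Picture a brain–computer interface that learns from its user's neural response to each action. The response reflects whether the action was right, but also what the user was thinking about and what the device did. Existing policy guarantees for Interaction-Grounded Learning (IGL) exclude one of these influences: given the latent reward, the feedback must be independent of the context or of the action.

We allow both influences, entangled with a noisy reward signal by an unknown nonlinear map, provided they act separately and neither is revealed exactly. We prove that a cross-ratio of four likelihoods is then a conditionally independent signal. Whenever the best action depends on the context, one such cross-ratio keeps all the information that the feedback carries about the reward. Learning it takes one supervised fit. This gives policy error $\widetilde O(n^{-1/2})$ and regret $\widetilde O(T^{2/3})$, and we prove a matching $\Omega(T^{2/3})$ lower bound. Under a margin condition and uniform overlap, the regret falls to $\widetilde O(\sqrt T)$.

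## 1 Introduction

In Interaction-Grounded Learning (Xie et al., 2021), a learner sees a context, takes an action, and receives a feedback vector. It must maximize a reward that it never observes. Xie et al. showed that this is possible when the feedback is independent of the context and action given the reward.

The motivating applications rarely have this property. An EEG trace records the stimulus and the movement of the prosthesis along with the user's satisfaction. A gesture depends on the scene and on where the robot went. Xie et al. therefore asked whether feedback influenced by both context and action can be *sanitized* into a conditionally independent signal.

Later work allowed dependence on the action (Xie et al., 2022) or on the context (Maghakian et al., 2023; Zhang et al., 2024, 2026). To our knowledge, no policy guarantee covers both. The obstacle is that the two together create decoys. If the feedback contains a trace $u$ of the context and a trace $v$ of the action, then $\mathbf 1\{u=v\}$ behaves exactly like the reward of a different task. Regressing out the context and the action separately does not remove it.

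Our approach works with likelihoods. Take two contexts $x,x'$ and two actions $a,a'$, and evaluate

$$\frac{p(y\mid x,a)\,p(y\mid x',a')}{p(y\mid x,a')\,p(y\mid x',a)}$$

on every feedback vector $y$, whichever context and action produced it. Factors involving only the context cancel, as do factors involving only the action. What remains is their interaction, which is driven by the reward.

### Our contribution

Section 3 answers the question of Xie et al. (2021) for *separable* feedback, which includes arbitrary injective mixtures of context, action and reward sources. The cross-ratio sanitizes such feedback without loss (Theorem 1). It yields a near-optimal policy using standard supervised learning oracles (Theorem 2). For decodable rewards on finite spaces, we characterize identifiability exactly in the largest non-saturated log-linear model (Theorem 3).

Section 4 determines the minimax regret in $T$ up to logarithms (Theorem 4) and gives a faster rate under a margin (Theorem 5).

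| | Given the reward, feedback may depend on | Perfect decoder needed | Guarantee |
|---|---|---|---|
| Xie et al. (2021) | neither | no | $\widetilde O(T^{2/3})$ |
| Xie et al. (2022) | the action | yes | batch, $O(n^{-1/2})$ |
| Zhang et al. (2024) | the context | yes | $\widetilde O(T^{2/3})$ |
| This paper | both, separably and with overlap | no | $\widetilde\Theta(T^{2/3})$ |

Section 5 shows that learning fails if we drop separability, overlap, or the dependence of the best action on the context.

## 2 Problem Definition

In each round a context $x\sim d_0$ is drawn independently, and the learner picks $a$ from a set $\mathcal A$ of $K\ge2$ actions. The environment draws a hidden reward $r\in\{0,1\}$ with mean $R(x,a)$. It then reveals feedback $y$ with density $p(y\mid x,a,r)$ with respect to some base measure. Spaces are standard Borel and all maps are measurable.

We write $z=(x,a)$, and $p(y\mid z)$ for the density with $r$ averaged out. Under uniformly random actions, $p(y\mid x)$ is the density of $y$ given $x$, and $\nu(y)$ is its marginal density.

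A policy has value $V(\pi)=\mathbb E_{d_0\times\pi}[R(x,a)]$. The learner is given a finite class $\Pi$, with best member $\pi^\star$, and a baseline policy $\pi_{\rm bad}$. Its regret is

$$\mathrm{Regret}(T)=TV(\pi^\star)-\mathbb E\sum_{t\le T}R(x_t,a_t).$$

For a decoder $\psi:\mathcal Y\to[0,1]$, the objective of Xie et al. (2021) is $\mathcal L(\pi,\psi)=\mathbb E_{\pi}[\psi(y)]-\mathbb E_{\pi_{\rm bad}}[\psi(y)]$. Call $\psi$ *sanitized* if $\psi(y)$ is independent of $(x,a)$ given $r$. For such a decoder, conditioning on $r$ gives their identity

$$\mathcal L(\pi,\psi)=\Delta\psi\cdot\big(V(\pi)-V(\pi_{\rm bad})\big),\qquad \Delta\psi:=\mathbb E[\psi\mid r=1]-\mathbb E[\psi\mid r=0].\tag{1}$$

In their setting every decoder is sanitized. Here the learner has to find one.

## 3 Learning without Conditional Independence

**Assumption 1 (Separable feedback).** There are an unknown statistic $w=w(y)$ and unknown densities $\omega_0,\omega_1$, at total variation distance at least $\rho>0$, such that:

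(a) Given $(x,a,r)$, the statistic $w$ has density $\omega_r$, and $p(y\mid x,a,r)=\omega_r(w(y))\,N(y\mid x,a)$ for a positive function $N$.

(b) $N(y\mid x,a)=\alpha(x,y)\,\beta(a,y)\,\zeta(x,a)$ for positive functions $\alpha,\beta,\zeta$.

Part (a) says that a clean, possibly noisy, reward signal exists somewhere in $y$. Part (b) says that the rest of $y$ has no three-way interaction with the context and action. The assumption of Xie et al. (2021) is the case $w(y)=y$, $N=1$.

**Example 1 (Nonlinear mixing).** Draw $w\sim\omega_r$. Then independently draw $u$ and $v$ from positive densities $P(u\mid x,w)$ and $Q(v\mid a,w)$. Reveal $y=g(w,u,v)$, where $g$ is any unknown injective map. Assumption 1 holds with $\alpha=P$, $\beta=Q$ and $\zeta=1$.

**Example 2 (Superposition).** Let $y=g(w,u)$ with $g$ injective and $u\sim\mathcal N(f_1(x)+f_2(a),I)$, so that context and action perturb the same coordinates. Assumption 1 holds with $\zeta=\exp(-\langle f_1(x),f_2(a)\rangle)$.

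### 3.1 Sanitized Reward Decoders

An *anchor* is a tuple $q=(x,x',a,a')$. The subscripts $11,12,21,22$ refer to the pairs $(x,a),(x,a'),(x',a),(x',a')$, so that $p_{12}=p(y\mid x,a')$. Define

$$\psi_q(y)=\frac{p_{11}p_{22}}{p_{11}p_{22}+p_{12}p_{21}},\qquad\text{with } 0/0:=1/2.$$

This depends only on observable distributions. To analyze it, put

$$\tau=\frac{\omega_1(w)-\omega_0(w)}{\omega_1(w)+\omega_0(w)}\in[-1,1],\qquad m_z=\tfrac12+\tau\big(R(z)-\tfrac12\big)\in[0,1].$$

We discard the null set where $\omega_0+\omega_1=0$. Assumption 1(a) gives

$$p(y\mid z)=(\omega_0+\omega_1)\,m_z\,N(y\mid z).\tag{2}$$

By Assumption 1(b), $\kappa_q:=N_{11}N_{22}/(N_{12}N_{21})$ does not depend on $y$. Hence

$$\psi_q(y)=\frac{\kappa_q\,m_{11}m_{22}}{\kappa_q\,m_{11}m_{22}+m_{12}m_{21}},\tag{3}$$

which depends on $y$ only through $\tau$.

**Quality of the Reward Decoder.** To evaluate $\psi_q$ on feedback from other contexts and actions, their feedback distributions must overlap.

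**Assumption 2 (Overlap).** There is $C\ge1$ with $\mathbb E_{y\sim\nu}\big[(N(y\mid z)/N(y\mid z'))^2\big]\le C$ for all $z,z'$.

This restricts only the nuisance factor $N$. The reward may be deterministic and perfectly decodable. In Example 2 with $\|f_1+f_2\|\le b$, one can take $C=\exp(16b^2)$ in any dimension.

Call $q$ a *$\gamma$-reversal* if $R_{11}-R_{12}\ge\gamma$ and $R_{22}-R_{21}\ge\gamma$, where $\gamma>0$. The two contexts then rank the two actions in opposite orders.

**Theorem 1 (Lossless sanitization).** *Under Assumption 1:*

*(a) $\psi_q$ is sanitized for every anchor $q$.*

*(b) If $q$ is a $\gamma$-reversal, then $\psi_q$ is a strictly increasing function of $\tau$. Consequently $r$ is independent of $y$ given $(x,a,\psi_q(y))$.*

*(c) If also Assumption 2 holds, then $\Delta\psi_q\ge\gamma\rho^2/(2C)$.*

***Proof Sketch.*** Part (a) follows from (3). At a reversal, $m_{11}/m_{12}$ and $m_{22}/m_{21}$ both increase with $\tau$. This gives (b), and a quantitative version gives (c). Full proofs of all results are in Appendix A. ∎

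**Identifiability.** We need reversals to exist.

**Assumption 3 (Context matters).** There are $\gamma>0$ and actions $a,a'$ such that each of the events $R(x,a)-R(x,a')\ge\gamma$ and $R(x,a')-R(x,a)\ge\gamma$ has probability at least $\gamma$.

This holds whenever no constant action is optimal. Indeed, suppose $g=\mathbb E\max_aR(x,a)-\max_a\mathbb ER(x,a)>0$, and let $a'$ be the best constant action. For some $a$, the positive part of $R(x,a)-R(x,a')$ has mean at least $g/K$. The negative part has at least the same mean, so $\gamma=g/(2K)$ works.

Theorem 1 now determines $R$ up to an affine map. Its sign cannot be observed, since relabeling $r$ as $1-r$ leaves the data unchanged. As in earlier work, the baseline settles it.

**Assumption 4 (Orientation).** $\max_{\pi\in\Pi}V(\pi)+\min_{\pi\in\Pi}V(\pi)\ge2V(\pi_{\rm bad})+\eta$ for some $\eta>0$.

This is implied by Assumption 2 of Xie et al. (2021), which forces $V(\pi^\star)\ge2V(\pi_{\rm bad})+\eta$.

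### 3.2 Sample Complexity

One classification problem estimates every $\psi_q$. Take a round $(x,a,y)$ with a uniform action, and an independent context $\tilde x$. Toss a fair coin, and output either the input $(x,y)$ with label $a$ or the input $(\tilde x,y)$ with label $\bot$. The conditional probability of label $a$ is

$$h^\star(a\mid x,y)=\frac{p(y\mid x,a)}{K\,(p(y\mid x)+\nu(y))}.$$

The denominator cancels in a cross-ratio. Thus $\psi_q(y)=h^\star(a\mid x,y)\,h^\star(a'\mid x',y)/D_q(y)$, where

$$D_q(y)=h^\star(a\mid x,y)\,h^\star(a'\mid x',y)+h^\star(a'\mid x,y)\,h^\star(a\mid x',y).$$

**Assumption 5 (Realizability).** The learner has a finite class $\mathcal H$ of conditional label distributions that contains $h^\star$.

Given an estimate $\hat h$, define $\hat\psi_q$ and $\hat D_q$ by the same formulas. The learner cannot see which anchors are reversals. At other anchors $D_q$ may vanish, and then $\hat\psi_q$ can be a decoy however accurate $\hat h$ is. Algorithm 1 handles this by dividing the objective by an observable error certificate $U_q$.

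> **Algorithm 1: Cross-Ratio Grounding**
>
> **Input:** $n\ge2$ and $\gamma$. Set $M=\lceil\gamma^{-1}\log n\rceil$, $\iota=\log(6|\mathcal H||\Pi|M^2K^2)$ and $\lambda=2\sqrt{\iota/n}$. Act uniformly at random throughout.
>
> 1. Build $n$ classification examples from $2n$ rounds. Let $\hat h$ maximize their likelihood over $\mathcal H$.
> 2. Record $M$ fresh contexts $\bar x_1,\dots,\bar x_M$. Let $\mathcal Q=\{(\bar x_i,\bar x_j,a,a'):i\ne j,\ a\ne a'\}$.
> 3. Collect $n$ fresh rounds, with empirical mean $\hat{\mathbb E}$. Define
> $$\hat{\mathcal L}(\pi,\psi)=\hat{\mathbb E}\big[K(\pi(a\mid x)-\pi_{\rm bad}(a\mid x))\,\psi(y)\big],\qquad U_q=\lambda+\hat{\mathbb E}\min\{1,\lambda/\hat D_q(y)\}.$$
> 4. Let $(\hat\pi,\hat q)$ maximize $|\hat{\mathcal L}(\pi,\hat\psi_q)|/U_q$ over $\Pi\times\mathcal Q$. Return $\hat\pi$.

The algorithm makes one log-loss fit and at most $2M^2K^2$ calls to a cost-sensitive classification oracle for $\Pi$. It does not need to know $C$, $\rho$ or $\eta$.

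**Theorem 2.** *Under Assumptions 1–5, Algorithm 1 uses $3n+M$ rounds and satisfies*

$$\mathbb E\big[V(\pi^\star)-V(\hat\pi)\big]=O(\Gamma\lambda\log n)=O\Big(\Gamma\log n\,\sqrt{\iota/n}\Big),\qquad \Gamma:=\frac{K^3C^2}{\gamma^4\rho^2\eta}.$$

***Proof Sketch.*** For all anchors at once, $\hat{\mathcal L}(\pi,\hat\psi_q)$ differs from the right side of (1) by at most $ZU_q$. Here $Z$ is a random factor with a controlled second moment. Some sampled anchor is a reversal, with slope bounded below and certificate of order $\lambda$. The selected anchor must have a comparable ratio of slope to certificate, so it ranks policies accurately up to sign. Assumption 4 rules out the wrong sign. ∎

**Remark 1 (Approximate separability).** Suppose Assumption 1(b) holds only in the form $|\log N-\log(\alpha\beta\zeta)|\le\delta\le1$. Then the bound $O(\Gamma\lambda\log n)$ holds for the algorithm run with $\lambda=\max\{2\sqrt{\iota/n},\delta\}$.

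**Remark 2 (No model of the context effect).** If $\nu(y)\le L\,p(y\mid x)$ everywhere, the label $\bot$ can be dropped at the cost of multiplying $\lambda$ by $\sqrt L$. The target is then the posterior of $a$ given $(x,y)$. The factor $\alpha$ cancels from it, so $\mathcal H$ need not model $\alpha$ at all.

### 3.3 Exact Identifiability for Decodable Rewards

When the reward is a function of $y$, all three factors may depend on it. Let $\mathcal X$ and $\mathcal Y$ be finite, with all $d_0(x)$ and $p(y\mid x,a)$ positive. Call a non-constant $\phi:\mathcal Y\to\{0,1\}$ *admissible* if, for $r=0,1$ and $y\in\phi^{-1}(r)$,

$$p(y\mid x,a,\phi(y)=r)=\alpha_r(x,y)\,\beta_r(a,y)\,\zeta_r(x,a).\tag{4}$$

The three conditional independence assumptions in the literature are submodels of (4). The only larger hierarchical log-linear model is the unrestricted one.

**Theorem 3 (Dichotomy).** *Suppose $r=\phi^\star(y)$ with $\phi^\star$ admissible.*

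*(a) If some $\psi_q$ is non-constant, then $\phi^\star$ and $1-\phi^\star$ are the only admissible functions. Under Assumptions 4 and 5, Algorithm 1 with $\gamma=\min_xd_0(x)$ has expected error $\widetilde O(n^{-1/2})$, with an instance-dependent constant.*

*(b) Otherwise every non-constant $\phi$ is admissible, so the data do not constrain the decoder.*

## 4 Interactive Algorithms

Let $T\ge2$ and $\ell=\log(3|\mathcal H||\Pi|)$. The simplest online method runs Algorithm 1 and then commits to $\hat\pi$.

A second method exploits a reward signal that is never ambiguous. It rounds $\hat\psi_q$ to a bit, which makes the bias quadratic in the classifier's error, and hands that bit to a bandit algorithm.

**Assumption 6 (Margin and uniform overlap).** Everywhere, $|\tau|\ge\rho$ and $N(y\mid z)\le\sqrt C\,N(y\mid z')$.

The margin holds with $\rho=1$ for decodable rewards. It also holds when $w$ is the reward flipped with probability $(1-\rho)/2$.

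> **Algorithm 2: Rounded Cross-Ratio Grounding**
>
> **Input:** $T,\gamma,\rho,C,\eta$. Set $n=\lceil\sqrt{T\ell}\rceil$, $B=32K^2C/\gamma^2$, $b=\gamma\rho/(8C)$ and $k=b/(4\sqrt B)$.
>
> 1. Run steps 1–3 of Algorithm 1.
> 2. For each candidate $c=(q,t)$ with $q\in\mathcal Q$ and $t\in\{0,b,2b,\dots\}\cap[0,1]$, set $\hat\phi_c=\mathbf 1\{\hat\psi_q>t\}$ and $F_c=\{y:\hat D_q^{1/2}|\hat\psi_q-t|<k\}$.
> 3. Among candidates with $\max_\pi|\hat{\mathcal L}(\pi,\hat\phi_c)|\ge\rho\eta/4$, choose $\hat c$ to minimize the empirical frequency of $F_c$. Choose arbitrarily if there are none.
> 4. Run Exp4 over $\Pi$ for the remaining rounds. Use reward $\hat\phi_{\hat c}(y)$ if $\max_\pi\hat{\mathcal L}(\pi,\hat\phi_{\hat c})+\min_\pi\hat{\mathcal L}(\pi,\hat\phi_{\hat c})>0$, and $1-\hat\phi_{\hat c}(y)$ otherwise.

### 4.1 Analysis of the Algorithms

**Theorem 4 (Minimax regret).**

*(a) Under Assumptions 1–5, running Algorithm 1 with $n=\lceil T^{2/3}\ell^{1/3}\rceil$ and then playing $\hat\pi$ has regret $\widetilde O(\Gamma\,T^{2/3}\ell^{1/3})$.*

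*(b) For every $T$, there are two environments on one of which any learner has regret at least $T^{2/3}/96$. Both satisfy Assumptions 1–5 with common classes, $K=|\Pi|=|\mathcal H|=2$, $C=16$, $\rho=1/2$, $\gamma=1/8$ and $\eta=1/6$.*

***Proof Sketch.*** Part (a) follows from Theorem 2. For (b), we change the better action in a nearly tied context and compensate by slightly changing the mixing map. The feedback law is then exactly unchanged, except at clearly bad actions. The learner has to pay for those actions to calibrate its decoder. ∎

**Theorem 5.** *Under Assumptions 1–6, Algorithm 2 has regret*

$$\widetilde O\Big(\mathrm{poly}(K,C,1/\gamma,1/\rho,1/\eta)\,\sqrt{T\ell}\Big).$$

**Remark 3.** The dependence $\sqrt T$ is optimal even when rewards are observed. The environments in Theorem 4(b) have uniform overlap, so the margin cannot be dropped from Theorem 5.

## 5 Failure of IGL without the Assumptions

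**Theorem 6.** *In each case below there are two environments with $K=|\Pi|=3$, in which $r$ is a coordinate of $y$ and Assumption 4 holds with $\eta=1/6$. Every learner suffers the stated regret in one of them.*

1. *(No reversal.) Assumptions 1 and 2 hold with $C=16$. The regret is at least $T/4$.*
2. *(No separability.) Assumptions 1(a), 2 and 3 hold with $C=16$ and $\gamma=1/3$. The regret is at least $T/4$.*
3. *(Weak overlap.) Assumptions 1–3 hold with $\gamma=1/3$ and any given $C\ge144$. The regret is at least $\frac18\min\{T,\sqrt C/24\}$.*
4. *(Decoders only.) Assumptions 1–3 hold with absolute constants, but the learner sees $y$ only through two decoders, one of which is perfect. The regret is at least $T/4$.*

Case 3 shows that polynomial dependence on $C$ is unavoidable. Case 4 explains Assumption 5. The algorithms of Xie et al. (2021, 2022) and Zhang et al. (2024) read the feedback through a class that contains a good decoder. Once both context and action affect the feedback, such a class is not enough for any algorithm.

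## 6 Related Work

Xie et al. (2021) introduced IGL, the objective $\mathcal L$, and the use of a bad baseline. Xie et al. (2022) allowed action-dependent feedback and observed that $y=(x,a)$ makes learning impossible. Maghakian et al. (2023) and Zhang et al. (2024) handled context-dependent feedback by predicting the action from $(x,y)$, and Zhang et al. (2026) extended this to Markov decision processes. Our classifier builds on that idea, but we evaluate it at anchor contexts that did not produce the feedback. Hu et al. (2024) experiment with noise that depends on both context and action. Their theory concerns an information objective and gives no policy guarantee in that case.

Describing three-way interaction by cross-ratios is classical for contingency tables (Bartlett, 1935). Xu et al. (2024) use the additivity of log density ratios to test whether two perturbations act on separate latent variables. We use the same cancellation to construct a reward signal.

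Example 1 resembles nonlinear ICA with auxiliary variables, where classifying real against shuffled pairs is standard (Hyvärinen et al., 2019). That work recovers all sources under smoothness and variability conditions. We recover one sufficient statistic from a single reversal, with no smoothness assumption.

The tradeoff in Theorem 4(b), where only costly actions are informative, is familiar from partial monitoring (Bartók et al., 2014). Exp4 is due to Auer et al. (2002).

## 7 Discussion

Feedback can be grounded even when it is independent of neither the context nor the action given the reward. For separable feedback, the reward is visible as the only source of interaction between them, and a cross-ratio isolates it.

The main cost is overlap. The constant $C$ grows quickly as the context or action becomes easier to read from the feedback. The action-inclusive and personalized models allow one of these to be revealed exactly, and let the decoder depend on it. Our results therefore do not contain theirs. It remains open whether further structure in Example 1 allows one variable to be revealed exactly while the other also affects the feedback.

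Sensor noise added after the mixing can violate Assumption 1, and Remark 1 covers only small violations of part (b). We have not optimized the polynomial factors, and we have not evaluated the algorithms empirically.

# Appendix

## A Detailed Proofs

Write $A(\pi)=V(\pi)-V(\pi_{\rm bad})$ and $G=A(\pi^\star)$. Assumption 4 gives, for all $\pi\in\Pi$,

$$\eta-G\le A(\pi)\le G,\qquad\text{and hence}\qquad |A(\pi)|\le G,\quad \eta/2\le G\le1.\tag{5}$$

### A.1 Proofs for Section 3

***Proof of Theorem 1.*** (a) By (3), $\psi_q$ is a function of $w$, whose law given $(x,a,r)$ depends only on $r$.

(b) Since $m_z=R(z)\frac{1+\tau}2+(1-R(z))\frac{1-\tau}2$, a $\gamma$-reversal satisfies

$$m_{11},m_{22}\ge\gamma/2\ \text{ if }\tau\ge0,\qquad m_{12},m_{21}\ge\gamma/2\ \text{ if }\tau\le0.\tag{6}$$

So (3) is continuous in $\tau$ on $[-1,1]$. On $(-1,1)$, the positive ratio $m_{11}/m_{12}$ has derivative $(R_{11}-R_{12})/(2m_{12}^2)>0$. The ratio $m_{22}/m_{21}$ increases for the same reason. Thus $\psi_q$ is strictly increasing in $\tau$. Finally, $\Pr(r=1\mid z,y)=R(z)(1+\tau)/(2m_z)$ depends on $y$ only through $\tau$.

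(c) Write $\kappa=\kappa_q$. As $\kappa$ is constant, Cauchy–Schwarz gives

$$\kappa=\mathbb E_\nu[(N_{11}/N_{12})(N_{22}/N_{21})]\le C.$$

Likewise $1/\kappa\le C$, so $\kappa/(1+\kappa)^2\ge1/(4C)$.

Suppose $\tau>0$ and let $s=m_{12}m_{21}/(m_{11}m_{22})$. We have $m_{11}-m_{12}\ge\gamma\tau$, $m_{11}\le1$ and $m_{21}\le m_{22}$. Therefore $s\le1-\gamma\tau$, and

$$\psi_q-\frac{\kappa}{1+\kappa}=\frac{\kappa(1-s)}{(\kappa+s)(\kappa+1)}\ge\frac{\gamma\tau}{4C}.$$

For $\tau<0$, apply the same argument to $1-\psi_q$, exchanging the two products and replacing $\kappa$ by $1/\kappa$. In all cases,

$$\operatorname{sign}(\tau)\Big(\psi_q-\frac{\kappa}{1+\kappa}\Big)\ge\frac{\gamma|\tau|}{4C}.\tag{7}$$

Now $\int(\omega_1-\omega_0)=0$, $\int(\omega_0+\omega_1)=2$ and $\int(\omega_0+\omega_1)|\tau|\ge2\rho$. By (7) and Cauchy–Schwarz,

$$\Delta\psi_q=\int(\omega_0+\omega_1)\,\tau\Big(\psi_q-\frac\kappa{1+\kappa}\Big)\ge\frac\gamma{4C}\int(\omega_0+\omega_1)\tau^2\ge\frac{\gamma\rho^2}{2C}.\qquad∎$$

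Theorem 2 needs three lemmas. The first bounds the denominator at a reversal.

**Lemma 1.** *Under Assumptions 1(a) and 2, every $\gamma$-reversal has $\mathbb E_\nu[1/D_q]\le32K^2C/\gamma^2$. Under Assumption 6, this bound on $1/D_q$ holds pointwise.*

***Proof.*** Let $\bar N_x(y)$ be the average of $N(y\mid z)$ when the action is uniform and the context is either $x$ or a draw from $d_0$, with equal probability. By (2), $p(y\mid x)+\nu(y)\le2(\omega_0+\omega_1)\bar N_x$. Hence $h^\star(a\mid x,y)\ge m_zN(y\mid z)/(2K\bar N_x)$ for $z=(x,a)$. By (6),

$$\frac1{D_q}\le\frac{16K^2}{\gamma^2}\left(\frac{\bar N_x\bar N_{x'}}{N_{11}N_{22}}+\frac{\bar N_x\bar N_{x'}}{N_{12}N_{21}}\right).$$

Jensen's inequality gives $\mathbb E_\nu[(\bar N_x/N(y\mid z))^2]\le C$ for all $x,z$. By Cauchy–Schwarz, each fraction in the parentheses has mean at most $C$. Under Assumption 6, each is at most $C$ pointwise. ∎

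The second lemma controls the plug-in estimates. Define $e(y)\ge0$ by

$$e(y)^2=\sum_{j=1}^M\ \sum_{l\in\mathcal A\cup\{\bot\}}\Big(\sqrt{\hat h(l\mid\bar x_j,y)}-\sqrt{h^\star(l\mid\bar x_j,y)}\Big)^2.$$

**Lemma 2.** *Under Assumption 5, $\mathbb E\,\mathbb E_\nu[e^2]\le4M\iota/n$. Moreover, for all $q\in\mathcal Q$, pointwise in $y$,*

$$\big|\hat D_q^{1/2}-D_q^{1/2}\big|\le e,\qquad \hat D_q^{1/2}\,|\hat\psi_q-\psi_q|\le e.$$

***Proof.*** The first claim is the standard likelihood argument. Let $H^2(h)$ be the mean of $\sum_l(\sqrt h-\sqrt{h^\star})^2$ over training inputs. On one labeled example, $\sqrt{h/h^\star}$ has mean $1-H^2(h)/2$. By Markov's inequality, the likelihood of $h$ reaches that of $h^\star$ with probability at most $\exp(-nH^2(h)/2)$.

So $\Pr(H^2(\hat h)>t)\le|\mathcal H|\exp(-nt/2)$, and integrating gives $\mathbb EH^2(\hat h)\le2\iota/n$. The input distribution dominates $\frac12\,d_0\otimes\nu$, and the $\bar x_j$ are independent of $\hat h$. This proves the first claim.

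For the second, fix $y$ and $q=(x,x',a,a')$. Let $f,f'$ be the unit vectors $\sqrt{h^\star(\cdot\mid x,y)}$ and $\sqrt{h^\star(\cdot\mid x',y)}$, and define $\hat f,\hat f'$ from $\hat h$. Then

$$\|f\otimes f'-\hat f\otimes\hat f'\|^2=2-2\langle f,\hat f\rangle\langle f',\hat f'\rangle\le\|f-\hat f\|^2+\|f'-\hat f'\|^2\le e^2.$$

Let $\mathbf v,\hat{\mathbf v}\in\mathbb R^2$ consist of the coordinates $(a,a')$ and $(a',a)$ of these tensors. Their norms are $D_q^{1/2}$ and $\hat D_q^{1/2}$, and $\|\mathbf v-\hat{\mathbf v}\|\le e$. This gives the first inequality, and also the second if either vector is zero.

Otherwise let $\theta,\hat\theta$ be their polar angles. Then $|\hat\psi_q-\psi_q|=|\cos^2\hat\theta-\cos^2\theta|\le|\sin(\hat\theta-\theta)|$. The quantity $\|\hat{\mathbf v}\|\,|\sin(\hat\theta-\theta)|$ is the distance from $\hat{\mathbf v}$ to the line spanned by $\mathbf v$, so it is at most $e$. ∎

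The third lemma analyzes the selection rule.

**Lemma 3.** *Let Assumptions 4 and 5 hold, and run Algorithm 1 with any $\lambda\ge2\sqrt{\iota/n}$. Suppose that:*

*(i) For every anchor $q$ there is a number $\Delta_q$ with $|\mathcal L(\pi,\psi_q)-\Delta_qA(\pi)|\le2\lambda$ for all $\pi\in\Pi$.*

*(ii) There are actions $a\ne a'$ and disjoint sets $\mathcal X_+,\mathcal X_-$, each of probability at least $\gamma$, such that $|\Delta_q|\ge\sigma>0$ and $\mathbb E_\nu[1/D_q]\le B$ whenever $q=(x,x',a,a')$ with $x\in\mathcal X_+$ and $x'\in\mathcal X_-$.*

*Then $\mathbb E[V(\pi^\star)-V(\hat\pi)]\le256\,KMB\lambda/(\sigma\eta)+2/n$.*

***Proof.*** Write $\|\cdot\|_2$ for the $L^2$ norm over all the randomness.

*Step 1: every certificate is valid.* Let $\hat e=(\hat{\mathbb E}e^2)^{1/2}$. Split according to whether $\hat D_q<\lambda$. By Lemma 2 and Cauchy–Schwarz,

$$\hat{\mathbb E}|\hat\psi_q-\psi_q|\le\hat{\mathbb E}\mathbf 1\{\hat D_q<\lambda\}+\hat e\,\Big(\hat{\mathbb E}\frac{\mathbf 1\{\hat D_q\ge\lambda\}}{\hat D_q}\Big)^{1/2}\le U_q+\hat e\sqrt{U_q/\lambda}\le(1+\hat e/\lambda)U_q.$$

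The last step uses $U_q\ge\lambda$.

Let $S=\max_{\pi\in\Pi,q\in\mathcal Q}|\hat{\mathcal L}(\pi,\psi_q)-\mathcal L(\pi,\psi_q)|$. Given the anchors, the summands of $\hat{\mathcal L}$ are independent, unbiased and lie in $[-K,K]$. Hoeffding's inequality gives $\Pr(S>t)\le2|\Pi|M^2K^2\exp(-nt^2/(2K^2))$. Hence $\mathbb ES^2\le2K^2\iota/n\le K^2\lambda^2$.

Combining these bounds with (i), for all $\pi\in\Pi$ and $q\in\mathcal Q$,

$$|\hat{\mathcal L}(\pi,\hat\psi_q)-\Delta_qA(\pi)|\le ZU_q,\qquad Z:=K(1+\hat e/\lambda)+S/\lambda+2.\tag{8}$$

Lemma 2 gives $\|\hat e\|_2\le\sqrt M\lambda$, so $\|Z\|_2\le4K\sqrt M$.

*Step 2: some certificate is small.* Let $\mathcal G$ be the event that the $\bar x_j$ meet both $\mathcal X_+$ and $\mathcal X_-$. It fails with probability at most $2(1-\gamma)^M\le2/n$. On $\mathcal G$, let $q^\star$ be the first anchor in $\mathcal Q$ of the form in (ii), and write $D,\hat D,U^\star$ for its quantities.

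If $e\le\sqrt D/2$, then $\hat D\ge D/4$. So in every case

$$\min\{1,\lambda/\hat D\}\le4\lambda/D+2e/\sqrt D.$$

Condition on $\hat h$ and the anchors. The left side has mean $\mu\le4\lambda B+2(B\,\mathbb E_\nu e^2)^{1/2}$. Since it lies in $[0,1]$, its empirical mean has second moment at most $\mu^2+\mu/n\le(\mu+\lambda)^2$. Also $B\ge1$, because $D\le1$. Therefore

$$\|U^\star\mathbf 1_{\mathcal G}\|_2\le\lambda\big(2+4B+2\sqrt{BM}\big)\le8B\sqrt M\lambda.$$

*Step 3: selection.* On $\mathcal G$, put $\varepsilon=ZU^\star/\sigma$. We claim that $V(\pi^\star)-V(\hat\pi)\le8\varepsilon/\eta$. This is trivial if $\varepsilon\ge\eta/8$, so assume $\varepsilon<\eta/8\le G/4$. By (8) and the choice of $(\hat\pi,\hat q)$,

$$\frac{|\Delta_{\hat q}|G}{U_{\hat q}}+Z\ \ge\ \frac{|\hat{\mathcal L}(\hat\pi,\hat\psi_{\hat q})|}{U_{\hat q}}\ \ge\ \frac{|\hat{\mathcal L}(\pi^\star,\hat\psi_{q^\star})|}{U^\star}\ \ge\ \frac{\sigma G}{U^\star}-Z.$$

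Since $2Z\le\sigma G/(2U^\star)$, we get $|\Delta_{\hat q}|/U_{\hat q}\ge\sigma/(2U^\star)$.

Now compare $\hat\pi$ with $\pi^\star$ at the same anchor $\hat q$. By (8),

$$|A(\hat\pi)|\ge G-2ZU_{\hat q}/|\Delta_{\hat q}|\ge G-4\varepsilon.$$

By (5), $-A(\hat\pi)\le G-\eta<G-4\varepsilon$. Hence $A(\hat\pi)\ge G-4\varepsilon$, and the claim follows from $\eta\le2$.

Finally, Cauchy–Schwarz gives $\mathbb E[ZU^\star\mathbf 1_{\mathcal G}]\le32KMB\lambda$, which proves the lemma. ∎

***Proof of Theorem 2.*** Theorem 1(a) and (1) give condition (i) of Lemma 3 with $\Delta_q=\Delta\psi_q$. Assumption 3, Theorem 1(c) and Lemma 1 give condition (ii) with $\sigma=\gamma\rho^2/(2C)$ and $B=32K^2C/\gamma^2$. Substitute these values and $M=O(\gamma^{-1}\log n)$. ∎

***Proof of Remarks 1 and 2.*** For Remark 1, let $\kappa_q$ be the cross-ratio of $\zeta$, and let $\psi_q^\circ$ be the right side of (3). The logarithm of $N_{11}N_{22}/(N_{12}N_{21})$ is within $4\delta$ of $\log\kappa_q$. The logistic function is $\frac14$-Lipschitz, so $|\psi_q-\psi_q^\circ|\le\delta\le\lambda$. Thus (i) holds with $\Delta_q=\Delta\psi_q^\circ$. The proof of Theorem 1(c) applies to $\psi^\circ_q$ with $\kappa_q^{\pm1}\le\exp(4)\,C$, and Lemma 1 does not use Assumption 1(b).

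For Remark 2, the new target $p(y\mid x,a)/(Kp(y\mid x))$ has the same cross-ratios and a larger $D_q$. The input distribution dominates $L^{-1}d_0\otimes\nu$, so $\mathbb E\,\mathbb E_\nu e^2\le M\lambda^2$ for the enlarged $\lambda$. The rest of the proof is unchanged. ∎

***Proof of Theorem 3.*** We show that a non-constant $\phi$ is admissible exactly when every $\psi_q$ is constant on each level set of $\phi$.

If (4) holds, then $p(y\mid x,a)=\alpha_r\beta_r\zeta_r\Pr(\phi=r\mid x,a)$ on $\phi^{-1}(r)$. Its cross-ratios there do not depend on $y$. Conversely, fix $(x_0,a_0)$ and write

$$p(y\mid x,a)=p(y\mid x,a_0)\cdot\frac{p(y\mid x_0,a)}{p(y\mid x_0,a_0)}\cdot\frac{p(y\mid x,a)\,p(y\mid x_0,a_0)}{p(y\mid x,a_0)\,p(y\mid x_0,a)}.$$

If the last factor is constant on $\phi^{-1}(r)$, dividing by $\Pr(\phi=r\mid x,a)$ gives (4).

Part (b) follows at once. In case (a), a non-constant $\psi_q$ has the same two level sets as every admissible $\phi$, which proves uniqueness. Every $\psi_q$ is a function of $r$, so condition (i) of Lemma 3 holds. An anchor $(x,x',a,a')$ with non-constant $\psi_q$ has $\Delta\psi_q\ne0$ and $D_q>0$. It gives condition (ii) with $\mathcal X_+=\{x\}$ and $\mathcal X_-=\{x'\}$. ∎

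### A.2 Proofs for Section 4

***Proof of Theorem 4.*** (a) The regret is at most $3n+M+T\,\mathbb E[V(\pi^\star)-V(\hat\pi)]$. Apply Theorem 2.

(b) *Construction.* Let $\varepsilon=T^{-1/3}/16$, and index the two environments by $\theta=\pm\varepsilon$. Contexts are uniform on $\{-1,0,1\}$, actions are $\pm1$, and

$$R(x,a)=\tfrac12+\theta a-\tfrac14\mathbf 1\{a=-x\}.$$

For $w\in[0,1]$, let $\tau(w)=2w-1$ and $\omega_r(w)=1+(2r-1)\tau(w)$. These densities are at total variation distance $1/2$. Draw $w\sim\omega_r$. With $Q_a(v)=(2+av)/4$, draw $v\in\{\pm1\}$ with probability

$$Q_a(v)\,\frac{1+4\theta v\,\tau(w)}{1+2\theta a\,\tau(w)}.$$

These probabilities sum to one because $\sum_vvQ_a(v)=a/2$. Reveal $y=(v,u)$, where $u=w+4\theta v(w^2-w)$.

For fixed $v$, the map $w\mapsto u$ is a bijection of $[0,1]$ with derivative $1+4\theta v\tau(w)>0$. It satisfies $|u-w|\le\varepsilon$. Changing variables gives

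$$p(y\mid x,a,r)=\omega_r(w)\,\frac{Q_a(v)}{1+2\theta a\,\tau(w)}.$$

*The assumptions hold.* The last display is Assumption 1 with $\alpha=\zeta=1$. Ratios of $N$ are at most $3\cdot\frac97<4$, so $C=16$. At $x=\pm1$, action $x$ is better by at least $1/8$, so $\gamma=1/8$.

Let $\Pi$ contain the two deterministic policies that play $x$ when $x\neq0$. Their values are $\frac12\pm\frac\theta3$, and one of them is optimal in every context. The uniform policy $\pi_{\rm bad}$ has value $5/12$, so $\eta=1/6$. Let $\mathcal H$ contain the two functions $h^\star$.

*Information.* Averaging over $r$ gives

$$p(y\mid x,a)=Q_a(v)\big(1-\mathbf 1\{a=-x\}f_\theta(y)\big),\qquad f_\theta(y)=\frac{\tau(w)}{2(1+2\theta a\,\tau(w))}.$$

Unless $a=-x$, this is the same in both environments. We have $|f_\theta|\le4/7$ and $|f_\theta-\tau(u)/2|\le\frac87\varepsilon+\varepsilon\le3\varepsilon$. So when $a=-x$, the KL divergence between the two feedback laws is at most their $\chi^2$ divergence, which is at most $(6\varepsilon)^2/(3/7)=84\varepsilon^2$.

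*Regret.* Let $J$ be the expected number of rounds with $a_t=-x_t$ when $\theta=\varepsilon$. If $J\ge1/(168\varepsilon^2)$, the regret in that environment is at least $J/8\ge T^{2/3}/96$.

Otherwise, the chain rule bounds the KL divergence between the two histories by $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In each round, given $x_t=0$, the probabilities of the wrong action in the two environments then sum to at least $1/2$. That mistake costs $2\varepsilon$, and $x_t=0$ has probability $1/3$. The two regrets therefore sum to at least $\varepsilon T/3=T^{2/3}/48$. ∎

***Proof of Theorem 5.*** For $c=(q,t)$, let $\phi_c=\mathbf 1\{\psi_q>t\}$. It is sanitized by Theorem 1(a). Let $\delta_0=\nu(e\ge k)$. By Lemma 2 and Markov's inequality, $\mathbb E\delta_0\le4M\iota/(k^2n)$.

*Certificates.* If $\hat\phi_c(y)\ne\phi_c(y)$, then $|\hat\psi_q-t|\le|\hat\psi_q-\psi_q|$. By Lemma 2, either $y\in F_c$ or $e(y)\ge k$. Hence

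$$\nu(\hat\phi_c\ne\phi_c)\le\nu(F_c)+\delta_0.\tag{9}$$

*A good candidate.* With probability at least $1-2/n$, the set $\mathcal Q$ contains a $\gamma$-reversal $q$. Choose a grid point $t$ within $b$ of $\kappa_q/(1+\kappa_q)$, and set $c^\star=(q,t)$. By (7) and the margin, $|\psi_q-t|\ge b$ and $\phi_{c^\star}=\mathbf 1\{\tau>0\}$. Thus $\Delta\phi_{c^\star}\ge\rho$.

Wherever $e<k$, Lemmas 1 and 2 give $\hat D_q^{1/2}\ge1/(2\sqrt B)$, and so

$$\hat D_q^{1/2}|\hat\psi_q-t|\ge b/(2\sqrt B)-e>k.$$

Therefore $\nu(F_{c^\star})\le\delta_0$.

*Concentration.* Let $\iota'=\log(2n|\Pi|M^2K^2(1+1/b))$, and let $\hat\nu$ denote empirical frequency. Condition on $\hat h$ and the anchors. By the Hoeffding and multiplicative Chernoff bounds, with probability at least $1-3/n$, all $\pi$ and $c$ satisfy

$$|\hat{\mathcal L}(\pi,\hat\phi_c)-\mathcal L(\pi,\hat\phi_c)|\le K\sqrt{2\iota'/n},\qquad \nu(F_c)\le2\hat\nu(F_c)+\frac{8\iota'}n,\qquad \hat\nu(F_c)\le2\nu(F_c)+\frac{\iota'}n.$$

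Set $\xi=5\delta_0+10\iota'/n$ and $\varepsilon=2K\xi+K\sqrt{2\iota'/n}$. Call the run *successful* if $c^\star$ exists, these inequalities hold, and $\varepsilon\le\rho\eta^2/32$.

*Successful runs.* Under any policy, the feedback density is at most $K\nu$. So a candidate with $\nu(\hat\phi_c\ne\phi_c)\le\xi$ satisfies

$$|\mathbb E_\pi\hat\phi_c-\mathbb E_\pi\phi_c|\le K\xi\ \text{ for every policy},\qquad |\hat{\mathcal L}(\pi,\hat\phi_c)-\Delta\phi_c\,A(\pi)|\le\varepsilon\ \text{ for }\pi\in\Pi.\tag{10}$$

By (9), this applies to $c^\star$. Hence $\hat{\mathcal L}(\pi^\star,\hat\phi_{c^\star})\ge\rho\eta/2-\varepsilon\ge\rho\eta/4$, and $c^\star$ is eligible in step 3. It follows that

$$\nu(F_{\hat c})\le2\hat\nu(F_{c^\star})+8\iota'/n\le4\delta_0+10\iota'/n.$$

By (9), the bounds (10) also apply to $\hat c$. Since $\hat c$ is eligible, $|\Delta\phi_{\hat c}|\ge\rho\eta/4-\varepsilon\ge\rho\eta/8$.

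The sum tested in step 4 is within $2\varepsilon$ of $\Delta\phi_{\hat c}\,(\max_\pi A(\pi)+\min_\pi A(\pi))$. By Assumption 4, the latter has the sign of $\Delta\phi_{\hat c}$ and magnitude at least $\rho\eta^2/8\ge4\varepsilon$. So step 4 orients the decoder correctly.

Exp4 has expected regret at most $\sqrt{2KT\log|\Pi|}$ for rewards in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 18.1). By (10), the decoded value of every policy is within $K\xi$ of a fixed affine function of its true value, with slope at least $\rho\eta/8$. The true regret of step 4 is therefore at most

$$\frac8{\rho\eta}\Big(\sqrt{2KT\log|\Pi|}+2K\xi T\Big).\tag{11}$$

*Total.* Let $P$ be a sufficiently large constant multiple of $K^2/(\rho^2\eta^4)$. If $n<P\iota'$, then $T\le n^2/\ell\le nP\iota'/\ell=\widetilde O(P\sqrt{T\ell})$, and the theorem is trivial.

Otherwise $\varepsilon\le10K\delta_0+\rho\eta^2/64$. By Markov's inequality, the run fails with probability at most $5/n+640K\,\mathbb E\delta_0/(\rho\eta^2)$. The regret is at most $3n+M$, plus $T$ times this probability, plus the mean of (11). Both $\mathbb E\delta_0$ and $\mathbb E\xi$ are $\widetilde O(\mathrm{poly}\cdot\ell/n)$. With $n=\lceil\sqrt{T\ell}\rceil$, every term is $\widetilde O(\mathrm{poly}\cdot\sqrt{T\ell})$. ∎

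### A.3 Proofs for Section 5

***Proof of Theorem 6.*** Contexts and actions lie in $\mathbb Z_3$. Let $\Pi=\{x\mapsto x+j:j\in\mathbb Z_3\}$, and let $\pi_{\rm bad}$ be uniform. Environment $i\in\{0,1\}$ has

$$R_i(x,a)=\tfrac16+\tfrac12\mathbf 1\{a=x+i\}.$$

The best, worst and baseline values are $2/3$, $1/6$ and $1/3$, so $\eta=1/6$. Except in case 1, contexts are uniform, and Assumption 3 holds with $\gamma=1/3$.

No action is optimal in both environments. So if the two histories before a round are at total variation distance $d$, the two regrets in that round sum to at least $(1-d)/2$.

The feedback contains two bits $(y_0,y_1)$. In environment $i$, we set $w=y_i=r$. The other bit is a decoy, generated independently of $r$ given $(x,a)$.

*Cases 1 and 2.* Let $y=(y_0,y_1)$ with $y_{1-i}\sim\mathrm{Bernoulli}(R_{1-i}(x,a))$. The factor $N$ is the probability mass function of the decoy, and its ratios are at most $4$. The two environments have the same observable law, so one has regret at least $T/4$. This proves case 2. For case 1, take $\mathcal X=\{0\}$. Then $N$ depends only on $(a,y)$, so Assumption 1(b) holds too.

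*Case 3.* Put $\xi=12/\sqrt C$. Let $v$ copy $a$ with probability $1-\xi$, and be uniform otherwise. Draw $y_{1-i}\sim\mathrm{Bernoulli}(R_{1-i}(x,v))$ and reveal $y=(y_0,y_1,v)$. Then $N=\Pr(y_{1-i}\mid x,v)\Pr(v\mid a)$ is separable, with ratios at most $12/\xi$.

The two environments can be coupled to agree whenever $v$ copies $a$. So $d\le(t-1)\xi$ in round $t$. At least $\min\{T,1/(2\xi)\}$ rounds have $d\le1/2$, and each adds at least $1/4$ to the sum of the regrets.

*Case 4.* Independently, let $u$ copy $x+1-i$ and let $v$ copy $a$, each with probability $2^{-1/2}$, and let each be uniform otherwise. Set $y_{1-i}=\mathbf 1\{u=v\}$ and $y=(y_0,y_1,u,v)$. This is an instance of Example 1 with bounded density ratios. Moreover,

$$\Pr(u=v\mid x,a)=\tfrac12\mathbf 1\{a=x+1-i\}+\tfrac16=R_{1-i}(x,a).$$

A learner that sees only the decoders $y\mapsto y_0$ and $y\mapsto y_1$ therefore faces the observations of case 2. ∎
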